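# ON THE NUMBER OF UNCONSTRAINED MINIMIZATIONS IN BARRIER METHODS FOR ACCRETIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Résumé.* — Nous comptons les problèmes auxiliaires à pénalité quadratique diagonale qui suffisent pour traiter $m$ contraintes ou termes convexes séparables. Si le gradient de l'objectif est fortement accrétif dans $\ell_p$, $2\le p<\infty$, ce nombre est $O(p\,m^{1/p})$ à un facteur logarithmique près. Pour la norme du maximum il ne dépend pas de $m$. L'exposant $1/p$ est optimal pour le suivi de la trajectoire de la barrière correspondante.

*Summary.* — We count the auxiliary problems with diagonal quadratic penalty that suffice to handle $m$ separable constraints or convex terms. For a quadratic objective each of them is one linear system. If the gradient of the objective is accretive in $\ell_p$, $2\le p<\infty$, then the trajectory of the inverse barrier of order $p-2$ for the constraints $x\ge0$ can be followed, from a well centered start, with $O(m^{1/p})$ auxiliary problems per halving of the barrier parameter. This exponent is sharp for path following. Given a modulus of accretivity $\gamma>0$ and a bound $R$ for the solution and its multiplier, the exponent $1/p$ is attained for arbitrary separable convex terms. For accretivity in the maximum norm, $O(\ln^2(2R/(\gamma\varepsilon)))$ auxiliary problems then give the accuracy $\varepsilon$ in any dimension. The upper bounds need no linearity, symmetry or order preservation.

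## 1. INTRODUCTION

Consider a convex program

$$f_0(x)+\sum_{i=1}^m\varphi_i(x_i)\to\min!\quad\text{s.t. }x\in R^m, \tag{1}$$

where the $\varphi_i$ may be nonsmooth and may take the value $+\infty$. We want to solve it through a sequence of unconstrained problems

$$f_0(x)+\frac12\sum_{i=1}^m y_i(x_i-z_i)^2\to\min!\quad\text{s.t. }x\in R^m \tag{2}$$

with weights $y_i>0$ and shifts $z_i$. For quadratic $f_0$, problem (2) is a linear system, and the Newton steps of separable barrier methods have this form. We ask how many problems (2) are needed, and which barrier should generate their parameters.

Grossmann/Kaplan [10] estimate the error of the classical methods [9] in terms of the penalty parameter, by relating the auxiliary problems to perturbations of the constraints. Their list includes the inverse barriers $\xi^{-r}$ (Carroll [5] for $r=1$) and the quasi-barriers $-\xi^{\nu}$ of Hamala [11]. Such estimates leave open how fast the parameter may be changed. For the logarithmic barrier, $O(\sqrt m)$ steps per halving suffice; see Renegar [18], Kojima/Mizuno/Yoshise [13], Nesterov/Nemirovskii [17], and [16] for recent work on sufficient matrices. For inverse barriers, den Hertog/Roos/Terlaky [12] obtain bounds that become polynomial only as $r\to0$. Vladu [21] lowers $\sqrt m$ to $m^{1/3}$ for the logarithmic barrier if $f_0$ is quadratic with a symmetric M-matrix. Chen/Peng/Wang [6] solve Laplacian problems with nonnegativity constraints in nearly linear time by graph sparsification, and Liu/Sidford/Tu [15] obtain near-optimal parallel algorithms for M-matrix scaling. For nonlinear operators accretive in the maximum norm there are splitting methods [8], whose iteration bounds grow in proportion to a condition number.

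We show that the inverse barrier of order $p-2$ is related to $\ell_p$ as the logarithm is related to $\ell_2$. Our hypothesis is accretivity of $\partial f_0$ in $\ell_p$. For $p=2$ this is monotonicity, and for $p=\infty$ it is a nonlinear form of diagonal dominance. Chapter 3 derives the exponent $1/p$ for the constraints $x\ge0$ and shows that it is sharp for path following. Chapter 4 constructs a substitute for the barrier when the $\varphi_i$ are arbitrary. Chapter 5 removes the dimension from the bound in the case of the maximum norm. Chapters 4 and 5 require a positive modulus of accretivity and a bound for the solution and its multiplier; both enter only through logarithms.

We work with the inclusions

$$0\in F(x)+\beta(x),\qquad \beta(x)=\beta_1(x_1)\times\dots\times\beta_m(x_m), \tag{3}$$

$$0\in F(x)+Y(x-z),\qquad Y=\operatorname{diag}(y_1,\dots,y_m), \tag{4}$$

where $F$ may be set-valued and the $\beta_i$ are monotone graphs in $R\times R$. Problems (1), (2) correspond to $F=\partial f_0$, $\beta_i=\partial\varphi_i$. A solution $x^*$ of (3) has a multiplier $\alpha^*\in\beta(x^*)$ with $-\alpha^*\in F(x^*)$. Throughout, (4) is assumed solvable for all $y>0$ and $z$. We count exact solutions of (4). Scalar computations involving a single $\beta_i$ are not counted.

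Fix $p\in[2,\infty)$ and put $q=p/(p-1)$. Each $\beta_i$ will be approximated by increasing $C^1$ functions $b_{i,t}$, $t>0$. All our methods have the following form, with a step parameter $\theta$.

*step 1* : Choose $t_0>0$, $x^0$ and $w^0\in F(x^0)$. Put $k:=0$.

*step 2* : With $t=t_{k+1}:=(1-\theta/p)t_k$ put $y_i:=b_{i,t}'(x_i^k)$ and $z_i:=x_i^k-b_{i,t}(x_i^k)/y_i$.

*step 3* : Let $x^{k+1}$ solve (4) and put $w^{k+1}:=-Y(x^{k+1}-z)$. Increase $k$ by one and return to step 2.

## 2. ACCRETIVITY AND ESTIMATES VIA PERTURBED PROBLEMS

Let $\omega(\tau)=|\tau|^{p-2}\tau$ and $\gamma\ge0$. We call $F$ *$p$-accretive with modulus $\gamma$* if

$$\sum_{i=1}^m(w_i-w_i')\,\omega(x_i-x_i')\ge\gamma\|x-x'\|_p^p\quad\text{for all }w\in F(x),\ w'\in F(x'). \tag{5}$$

We call $F$ *$\infty$-accretive with modulus $\gamma$* if for any two such pairs some index $i$ satisfies

$$|x_i-x_i'|=\|x-x'\|_\infty,\qquad (w_i-w_i')(x_i-x_i')\ge\gamma(x_i-x_i')^2. \tag{6}$$

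If no modulus is named, $\gamma=0$ is meant. There are three basic examples.

* If $T$ has Lipschitz constant $1-\gamma$ in $\ell_p$ or $\ell_\infty$, then $\mathrm{id}-T$ is accretive with modulus $\gamma$ in that norm.
* If $a_{ii}-\sum_{l\ne i}|a_{il}|\ge\gamma$ for all $i$, then $F(x)=Ax-c$ satisfies (6) at every maximal index. So do componentwise maxima and minima of finitely many such maps, which include discrete Bellman and Isaacs operators.
* A *network function* is a sum
$$f_0(x)=\sum_i\psi_i(x_i)+\sum_{i<l}\big[\psi_{il}^-(x_i-x_l)+\psi_{il}^+(x_i+x_l)\big] \tag{7}$$
of finite convex functions. Its subdifferential is accretive for all $p$ including $\infty$ (compare [3]), with modulus $\gamma$ if all $\psi_i(\tau)-\gamma\tau^2/2$ are convex.

To check the last claim put $e=x-x'$. A term $\psi_{il}^\pm$ contributes $d\,(\omega(e_i)\pm\omega(e_l))$ to (5), where $d\,(e_i\pm e_l)\ge0$. This is nonnegative for every odd nondecreasing $\omega$. Taking $\omega(\tau)=\operatorname{sign}\tau$ for $|\tau|\ge\|e\|_\infty$, and $0$ otherwise, gives (6).

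Solvability of (4) is automatic for subdifferentials of closed proper convex functions. It also holds for continuous accretive $F:R^m\to R^m$. Indeed, $F+Y$ multiplies distances by at least $\min y_i$, so its range is closed, and the range is open by invariance of domain.

Accretivity controls the response of the auxiliary problem to perturbations.

**LEMMA 1 :** *Let $w\in F(x)$ and $w^+\in F(x+h)$ satisfy $w^+-w+Yh=-d$. If $F$ is $p$-accretive, then*

$$\sum_i y_i|h_i|^p\le\sum_i y_i|d_i/y_i|^p.$$

*If $F$ is $\infty$-accretive, then $\|h\|_\infty\le\max_i|d_i|/y_i$.*

*Proof :* From (5) we get $\sum y_i|h_i|^p\le\sum y_i|d_i/y_i|\,|h_i|^{p-1}$, and Hölder's inequality applies. At the index given by (6) we have $y_ih_i^2\le-d_ih_i$. ■

Now we specify the functions $b_{i,t}$. Put

$$\kappa_t(r)=\frac{t^p}{(p-1)\,r^{p-1}}\qquad(r>0,\ t\ge0).$$

This function is convex and positively homogeneous in $(t,r)$. Hence

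$$\kappa_{s+t}(r+r')\le\kappa_s(r)+\kappa_t(r'),\quad\text{with equality if }r/r'=s/t. \tag{8}$$

For $C^1$ functions $b_t$, $t>0$, with positive derivative on an open interval $I$ we write

$$D_t=b_t',\qquad \rho_t=t\,D_t^{-1/p},\qquad V_t=\frac{D_t\rho_t}{p}=\frac tp\,D_t^{1-1/p}.$$

The family $(b_t)$ is called *admissible* if the following two conditions hold.

**(A1)** $\rho_t$ has Lipschitz constant 1, and $(\xi-\rho_t(\xi),\xi+\rho_t(\xi))\subset I$ for all $\xi\in I$.

**(A2)** $b_s(\xi)-b_t(\xi')\le\kappa_{|s-t|}(\xi'-\xi)$ for $\xi<\xi'$ in $I$ and $1/2<s/t<2$.

For $p=2$, (A1) is self-concordance [17] up to scaling. For $p>2$ it is a case of the generalization studied in [19]. A point $(a,\alpha)\in R^2$ is called *compatible* with the family if

$$(\alpha-b_t(\xi))\,\omega(\xi-a)\le(2t)^p\quad\text{for all }\xi\in I,\ t>0. \tag{9}$$

**LEMMA 2 :** *Let $(b_t)$ be admissible. Denote by $D,\rho,V$ the values of $D_t,\rho_t,V_t$ at $\xi\in I$.*

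*(a) If $|h|\le\eta\rho/p$ with $\eta<1$, then $D_t(\xi+h)/D$ and $V_t(\xi+h)/V$ lie in $[1-\eta,(1-\eta)^{-1}]$.*

*(b) If $|h|=\eta\rho/p$ with $\eta\le1/4$, then $|b_t(\xi+h)-b_t(\xi)-Dh|\le\eta^2V_t(\xi+h)$.*

*(c) If $s=(1-\theta/p)t$ with $0<\theta\le1/100$, then $|b_s(\xi)-b_t(\xi)|\le3\theta V$ and $V_s(\xi)\ge V/2$.*

*(d) If $|w+b_t(\xi)|\le V/16$ and $(a,\alpha)$ is compatible, then $(w+\alpha)\,\omega(\xi-a)\le(3t)^p$.*

*Proof :* (a) By (A1) the first ratio lies between $(1+\eta/p)^{-p}\ge1-\eta$ and $(1-\eta/p)^{-p}\le(1-\eta)^{-1}$. The second ratio is the first raised to the power $1-1/p$.

(b) By (a) we have $|D_t(\xi+h')-D|\le\frac43Dp|h'|/\rho$ for $|h'|\le|h|$. Integration bounds the remainder by $\frac23\eta^2V$. Moreover $V\le\frac43V_t(\xi+h)$.

(c) Put $r=\theta\rho/p$. Then $(t-s)/r=t/\rho$, so $\kappa_{t-s}(r)=Dr/(p-1)\le\theta V$. Condition (A2) gives

$$b_t(\xi-r)-\theta V\le b_s(\xi)\le b_t(\xi+r)+\theta V.$$

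By (a), $|b_t(\xi\pm r)-b_t(\xi)|\le\theta V/(1-\theta)$. This proves the first inequality.

Since $s/t\ge0.995$, the second is clear if $D_s(\xi)\ge D$. Otherwise $\rho_s(\xi)\ge0.995\rho$, and $h:=\rho/(8p)\le\rho_s(\xi)/(7p)$. By (a) and the first inequality, $|b_s-b_t|\le\frac{24}7\theta V=\frac{192}7\theta Dh$ at both points $\xi\pm h$. We compare the increments of $b_s$ and $b_t$ over $[\xi-h,\xi+h]$, using (a) for each function, and obtain

$$\tfrac76D_s(\xi)\ge\big(\tfrac78-\tfrac{192}7\theta\big)D.$$

Thus $D_s(\xi)\ge0.51D$, and $V_s(\xi)\ge0.995\cdot0.51\,V>V/2$.

(d) We treat $\ell:=\xi-a>0$; the case $\xi<a$ is symmetric. If $\ell\le\rho$, then (9) gives

$$(w+\alpha)\ell^{p-1}\le V\rho^{p-1}/16+(2t)^p=t^p/(16p)+(2t)^p\le(3t)^p.$$

If $\ell>\rho$, put $h=\rho/(8p)$. By (a), $b_t(\xi-h)\le b_t(\xi)-7V/64\le-w$. Now (9) at $\xi-h$ yields

$$(w+\alpha)\ell^{p-1}\le(2t)^p\big(\ell/(\ell-h)\big)^{p-1}\le\tfrac87(2t)^p\le(3t)^p.\qquad\blacksquare$$

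Let an admissible family $(b_{i,t})$ be given for each $i$. We treat two cases together.

**(P)** $F$ is $p$-accretive. We put $\|\cdot\|=\|\cdot\|_p$ and $M=m^{1/p}$.

**(∞)** $F$ is $\infty$-accretive, and all $D_{i,t}$ take values in $[\lambda,1/\lambda]$, where $\lambda^{-2/p}\le4/3$. We put $\|\cdot\|=\|\cdot\|_\infty$ and $M=1$.

The centering of a pair $w\in F(x)$ is measured by

$$\delta_t(x,w)=\left\|\left(\frac{w_i+b_{i,t}(x_i)}{V_{i,t}(x_i)}\right)_{i=1}^m\right\|.$$

**LEMMA 3 :** *Assume (P) or (∞), $0<\theta\le1/(100M)$ and $\delta_{t_0}(x^0,w^0)\le1/16$. Then the scheme is well defined, and $\delta_{t_k}(x^k,w^k)\le1/16$ for all $k$.*

*Proof :* Suppose the bound holds for $k$, and put $t=t_{k+1}$. Lemma 2(c) gives

$$\delta:=\delta_t(x^k,w^k)\le2\big(\tfrac1{16}+3\theta M\big)\le\tfrac3{16}.$$

Let $h=x^{k+1}-x^k$, $\rho_i=\rho_{i,t}(x_i^k)$ and $\eta_i=p|h_i|/\rho_i$. By steps 2 and 3,

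$$w_i^{k+1}=-b_{i,t}(x_i^k)-y_ih_i. \tag{10}$$

So lemma 1 applies with $d_i=w_i^k+b_{i,t}(x_i^k)$. In case (P) the identity $y_i=(t/\rho_i)^p$ turns its conclusion into $\|\eta\|\le\delta$. In case (∞) we have $\rho_i/\rho_l\le\lambda^{-2/p}\le4/3$ for all $i,l$, and we get $\|\eta\|\le\frac43\delta$.

In both cases $\|\eta\|\le1/4$, so $x^{k+1}$ lies in the domain by (A1). Finally (10) and lemma 2(b) give

$$\delta_t(x^{k+1},w^{k+1})\le\|(\eta_i^2)_i\|\le\|\eta\|^2\le\tfrac1{16}.\qquad\blacksquare \tag{11}$$

## 3. BARRIER AND QUASI-BARRIER METHODS

In this chapter the constraints are $x\ge0$, so (3) is the complementarity problem

$$x\ge0,\quad w\in F(x),\quad w\ge0,\quad x^Tw=0. \tag{12}$$

We take $I=(0,\infty)$ and $b_{i,t}=-\kappa_t$. For $F=\partial f_0$ this corresponds to the barrier problem

$$f_0(x)+\mu\sum_{i=1}^m\frac{x_i^{-r}}{r}\to\min!\quad\text{s.t. }x>0,\qquad r=p-2,\quad\mu=\frac{t^p}{p-1}. \tag{13}$$

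For $r=0$ the term $x_i^{-r}/r$ is read as $-\ln x_i$. For $r>0$ this is the method generated by formula (41) of [10].

**THEOREM 1 :** *Let $F$ be $p$-accretive, $\theta=1/(100m^{1/p})$ and $\delta_{t_0}(x^0,w^0)\le1/16$. Then, with $\mu_k=t_k^p/(p-1)$, the iterates satisfy $x^k>0$ and*

$$\big|w_i^k(x_i^k)^{p-1}-\mu_k\big|\le\frac{\mu_k}{16},\qquad\mu_k\le\mu_0\exp\Big(-\frac{k}{100\,m^{1/p}}\Big).$$

*If $F$ has modulus $\gamma>0$ and $x^*$ solves (12), then*

$$\|x^k-x^*\|_p\le3t_k(m/\gamma)^{1/p}. \tag{14}$$

*Proof :* Here $\rho_t(\xi)=\xi$, which gives (A1). Condition (A2) follows from (8) and $t\le s+|s-t|$. Since $V_t\le\kappa_t$, lemma 3 proves the first assertions.

Let $a\ge0$, $\alpha\le0$, $a\alpha=0$. In each of the cases $a=0$ and $\alpha=0$ we have $(\alpha+\kappa_t(\xi))\,\omega(\xi-a)\le t^p/(p-1)$. So every $(x_i^*,\alpha_i^*)$ is compatible. Now (5) and lemma 2(d) give

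$$\gamma\|x^k-x^*\|_p^p\le\sum_i(w_i^k+\alpha_i^*)\,\omega(x_i^k-x_i^*)\le m(3t_k)^p.\qquad\blacksquare \tag{15}$$

*Remark :* Problem (12) is unchanged if $x,w$ are exchanged and $F$ is replaced by $F^{-1}$. The auxiliary problems keep their form, with reciprocal weights. Hence theorem 1 also applies when $F^{-1}$ is $p$-accretive. The trajectory is then $x_i=\kappa_t(w_i)$. For $p>2$ this is the trajectory of Hamala's quasi-barrier $-\xi^\nu$ with $\nu=(p-2)/(p-1)$, formula (40) of [10]. The exponent of $m$ becomes $(1-\nu)/(2-\nu)$.

Now we turn to sharpness. Let $x(t)$ solve (13) and put

$$N(t)=\{x\mid x(t)/2\le x\le2x(t)\}.$$

Denote by $S_p(f_0)$ the least number of segments of a polygon that starts in $N(1)$, ends in $N(1/4)$ and stays in $\bigcup_{1/4\le t\le1}N(t)$. This is a lower bound for the number of steps of any method whose steps stay in that neighbourhood. Counting segments in this way follows [2].

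**THEOREM 2 :** *(a) Every network function for which the problems (13) are solvable satisfies $S_p(f_0)\le140\,p\,m^{1/p}$. For $m\ge200^p$ there is one with $S_p(f_0)>m^{1/p}/3200$.*

*(b) Let $f_0(x)=\frac12x^TAx-c^Tx$, where $A$ is symmetric and positive definite, with nonpositive off-diagonal entries and nonnegative row sums. Then $S_p(f_0)\le7m^{1/(p+1)}$. For $m\ge200^{p+1}$ there is such a function with $S_p(f_0)>m^{1/(p+1)}/3200$.*

*Proof :* *Upper bound in (a).* Start the scheme at $x(1)$, with $\delta_1=0$. Choose $\theta\le1/(100M)$ so that $t=1/4$ is reached after exactly $\lceil100pM\ln4\rceil\le140pM$ steps. Each step changes every coordinate by a relative amount of at most $1/(4p)\le1/8$.

If we continued from $x^k$ with $t=t_k$ fixed, then by (11) the value of $\delta$ would at least be squared in each step. The relative changes would be at most $\delta/2$. These iterates converge to a positive vector, which is $x(t_k)$ because $\partial f_0$ has a closed graph. Thus $0.96\le x_i^k/x_i(t_k)\le1.04$, and $[x^k,x^{k+1}]\subset N(t_k)$.

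*Upper bound in (b).* We adapt the potential argument that Vladu [21] uses for $p=2$. Products and powers of vectors are componentwise, and a dot denotes the derivative with respect to $\ln t$. The trajectory is smooth and satisfies $Ax-c=\kappa_t(x)$. Put

$$D=\operatorname{diag}\big((t/x_i)^p\big),\qquad G=(A+D)^{-1}D,\qquad a=\dot x/x.$$

The matrix $G$ is nonnegative with row sums at most 1, and $DG$ is symmetric. Two differentiations give

$$(A+D)\dot x=qDx,\qquad(A+D)\ddot x=D\big(x\,[a^2+(p-1)(a-q)^2]\big).$$

Hence $\dot x=qGx\ge0$ and $\ddot x\ge G(xa^2)$. Jensen's inequality and the symmetry of $DG$ yield

$$\sum_iD_{ii}(Gx)_i^p\le\sum_iD_{ii}(Gx^p)_i\le\sum_iD_{ii}x_i^p=mt^p.$$

So $\sum a_i^p\le q^pm$. As $q\le2\le p$, it follows that $\sum a_i\le2m$ and $\sum a_i^2\le4m$. In the same way,

$$\sum_i\frac{\ddot x_i}{x_i}\ge t^{-p}(x^{p-1})^TDG(xa^2)\ge t^{-p}\sum_iD_{ii}(Gx)_i^{p-1}x_ia_i^2=q^{1-p}\sum_ia_i^{p+1}.$$

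Here $q^{p-1}\le e$ and $\ddot x_i/x_i=\dot a_i+a_i^2$. Integration over $1/4\le t\le1$ gives

$$\int\sum_ia_i^{p+1}\,d\ln t\le e\,(2+4\ln4)\,m\le21m.$$

By Hölder's inequality, $\int\|a\|_\infty\,d\ln t\le4m^{1/(p+1)}$. We can therefore cut the trajectory into at most $7m^{1/(p+1)}$ arcs on which no coordinate changes by more than a factor 2. Their chords form the required polygon.

*Lower bounds.* Put $K=\lfloor m^{1/p}/200\rfloor$ in case (a) and $K=\lfloor m^{1/(p+1)}/200\rfloor$ in case (b). Let $n=m-2K$, $\sigma=1/(200K)$ and $c_j=j/K$ for $j=1,\dots,2K$. In the variables $x_1,\dots,x_n,\xi_1,\dots,\xi_{2K}$ define

$$(p-1)f_0=\frac12\sum_{l=1}^nx_l^2+\frac1n\sum_{l=1}^n\sum_{j=1}^{2K}\psi(\xi_j-x_l+c_j).$$

We take $\psi(\tau)=\sigma^{1-p}|\tau|$ in case (a) and $\psi(\tau)=\sigma^{-p}\tau^2/2$ in case (b). Up to an additive constant, these functions belong to the stated classes.

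Problem (13) is coercive and strictly convex. By symmetry all $x_l$ have a common value $X=X(t)$ at its solution, and the optimality conditions read

$$u_j:=t^p\xi_j^{1-p}\in\partial\psi(\xi_j-X+c_j),\qquad X-t^pX^{1-p}=\frac1n\sum_ju_j. \tag{16}$$

For $t\le1$ we claim

$$X-c_j\le\xi_j\le\max\{X-c_j,0\}+\sigma. \tag{17}$$

The left inequality follows from $u_j>0$. If the right one failed, then $\xi_j>\sigma$ would give $u_j<\sigma^{1-p}$, whereas $\xi_j-X+c_j>\sigma$ would give $u_j\ge\sigma^{1-p}$.

In case (a) we have $u_j\le\sigma^{1-p}$. In case (b), (17) gives $u_j\le3\sigma^{-p}$. By the choice of $K$, in both cases $\sum u_j\le0.03m\le n/4$. So (16) implies

$$t\le X(t)\le t+1/4. \tag{18}$$

Consider a segment of the polygon, with end points $P'\in N(t')$ and $P''\in N(t'')$. Suppose that $\Delta:=X(t')-X(t'')\ge4/K$. Then there are indices $i,j$ with

$$0\le c_i-X(t'')\le\Delta/4,\qquad\Delta/2\le c_j-X(t'')\le3\Delta/4.$$

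The point $P=\frac1{32}P'+\frac{31}{32}P''$ lies in some $N(t)$. By (17) at $t'$, its coordinate $\xi_j$ is at least $\Delta/256>2\sigma$. By (17) at $t$, this forces $X(t)>c_j$. Hence the coordinate $\xi_i$ of $P$ is at least $(c_j-c_i)/2\ge\Delta/8$. On the other hand, (17) at $t'$ and $t''$ bounds that coordinate by $\Delta/16+2\sigma<\Delta/8$. This is a contradiction.

Thus each segment lowers $X$ by less than $4/K$. By (18) the total decrease is at least $1/2$. So there are more than $K/8$ segments, which proves both lower bounds. ■

*Remarks :* The classes in theorem 2 do not depend on $p$, so the theorem ranks the barriers on the same problems. For network functions the worst-case exponent is $1/2$ for the logarithm, $1/3$ for Carroll's barrier, and $1/(r+2)$ for the order $r$.

For $p=2$, part (b) shows that the exponent $1/3$ of [21] is optimal for following the logarithmic trajectory; compare [20] for linear programs. By theorem 1, every fixed order $r>1$ needs only $O(m^{1/(r+2)})=o(m^{1/3})$ linear systems per halving on that class.

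## 4. ARBITRARY SEPARABLE TERMS

A general graph $\beta_i$ may have any number of jumps and flat pieces. We regularize it by a double envelope in the manner of Lasry/Lions [14]; see [4] for nonquadratic kernels. Here the envelopes are applied to the derivative of $\varphi_i$, and the kernel comes from the barrier. Put

$$(P_tg)(\xi)=\inf_{r>0}\{g(\xi+r)+\kappa_t(r)\},\qquad(Q_tg)(\xi)=\sup_{r>0}\{g(\xi-r)-\kappa_t(r)\}.$$

**LEMMA 4 :** *Let $g$ be a nondecreasing lower semicontinuous function on the real line with $|g(\xi)-\xi|\le R$. Then $b_t=Q_tP_{2t}g$ is an admissible family on the whole line, with the following properties.*

*(a) $|b_t(\xi)-\xi-qt|\le R$. If the difference quotients of $g$ lie in $[\lambda,1/\lambda]$, then so does $b_t'$.*

*(b) If $g\le\alpha$ to the left of $a$ and $g\ge\alpha$ to the right of $a$, then $(a,\alpha)$ is compatible.*

*(c) If $t\ge64pR$, then $V_t\ge t/(4p)$.*

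*Proof :* The operators $P_t,Q_t$ preserve order. They commute with translations and with the addition of constants. Hence they preserve monotonicity and bounds for difference quotients. They map the identity to $\xi+qt$ and $\xi-qt$ respectively. This proves (a), once differentiability is shown. For nondecreasing $f$ we also have $Q_tf\le f\le P_tf$.

Put $u=P_{2t}g$. Under the hypothesis of (b) we have

$$b_t(\xi)\le u(\xi)\le\alpha+\kappa_{2t}(a-\xi)\quad(\xi<a),$$

$$b_t(\xi)\ge u(a)-\kappa_t(\xi-a)\ge\alpha-\kappa_t(\xi-a)\quad(\xi>a).$$

These inequalities give (9).

*Condition (A2).* By (8), $P_sP_t=P_{s+t}$ and $Q_sQ_t=Q_{s+t}$. The definitions give $Q_tP_tf\le f$. Let $s=t+d$ with $0<d<t$. Then

$$b_s=Q_{t-d}Q_{2d}P_{2d}u\le Q_{t-d}u,\qquad b_s=Q_sP_{2d}u\ge Q_su=Q_db_t.$$

So $Q_db_s\le b_t$ and $Q_db_t\le b_s$. This is (A2) for both orders of $s$ and $t$.

*Condition (A1).* Extend $\kappa_{2t}$ by $+\infty$ to $r\le0$. Then $u(\zeta)=\inf_v\{g(v)+\kappa_{2t}(v-\zeta)\}$ is an infimum of continuous extended-valued functions, hence upper semicontinuous. By the growth of $g$ and $u$, both envelopes are attained. Choose $v(\zeta)>\zeta$ and $\pi(\xi)<\xi$ with

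$$u(\zeta)=g(v(\zeta))+\kappa_{2t}(v(\zeta)-\zeta),\qquad b_t(\xi)=u(\pi(\xi))-\kappa_t(\xi-\pi(\xi)).$$

Both $v$ and $\pi$ are nondecreasing. Otherwise, by strict convexity of the kernel, exchanging two optimizers would strictly improve the sum of two optimal values. We claim

$$v(\zeta)\ge2\xi-\zeta\ \text{ if }\zeta>\pi(\xi),\qquad v(\zeta)\le2\xi-\zeta\ \text{ if }\zeta<\pi(\xi). \tag{19}$$

Write $v=v(\zeta)$ and $\pi=\pi(\xi)$. The claim is immediate if $\zeta\ge\xi$ or $v\le\pi$. In the remaining case the function

$$H(\tau)=\kappa_{2t}(v-\tau)-\kappa_t(\xi-\tau)$$

is smooth between $\zeta$ and $\pi$. The optimality of $\pi$ and $v$ gives

$$\kappa_t(\xi-\pi)-\kappa_t(\xi-\zeta)\le u(\pi)-u(\zeta)\le\kappa_{2t}(v-\pi)-\kappa_{2t}(v-\zeta),$$

so $H(\zeta)\le H(\pi)$. The derivative $H'(\tau)=(2t/(v-\tau))^p-(t/(\xi-\tau))^p$ has the sign of $2\xi-\tau-v$. Now (19) follows from the mean value theorem.

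Let $\xi<\xi'$ and $r(\xi)=\xi-\pi(\xi)$. The monotonicity of $\pi$ gives $r(\xi')-r(\xi)\le\xi'-\xi$. If $\pi(\xi)<\zeta<\zeta'<\pi(\xi')$, then by (19)

$$2\xi-\zeta\le v(\zeta)\le v(\zeta')\le2\xi'-\zeta'.$$

In the limit we get $2\xi-\pi(\xi)\le2\xi'-\pi(\xi')$, which also holds if $\pi(\xi)=\pi(\xi')$. This means $r(\xi)-r(\xi')\le\xi'-\xi$. So $r$ has Lipschitz constant 1.

For $\xi'$ near $\xi$, the difference $b_t(\xi')-b_t(\xi)$ lies between the values of $\kappa_t(\xi-\pi)-\kappa_t(\xi'-\pi)$ at $\pi=\pi(\xi)$ and at $\pi=\pi(\xi')$. Since $\pi$ is continuous, $b_t$ is $C^1$ with $b_t'=(t/r)^p>0$. Thus $\rho_t=r$, and (A1) holds.

*Property (c).* This is clear where $D_t(\xi)\ge1$. Otherwise $\rho_t(\xi)>t$. With $h=t/(2p)\ge32R$, property (a) and lemma 2(a) give

$$2h-2R\le b_t(\xi+h)-b_t(\xi-h)\le4hD_t(\xi).$$

So $D_t(\xi)\ge1/4$, and (c) follows. ■

From now on let (3) have a solution, and let a number $R>0$ be known with

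$$\|x^*-\alpha^*\|_\infty\le R. \tag{20}$$

Put $\bar g_i(\xi)=\sup\{\alpha\mid\alpha\in\beta_i(a),\ a<\xi\}\in[-\infty,\infty]$ and

$$g_i(\xi)=\max\{\xi-R,\ \min\{\bar g_i(\xi),\xi+R\}\}. \tag{21}$$

These functions satisfy the hypotheses of lemma 4. By (20) and the monotonicity of $\beta_i$,

$$g_i(\xi)\le\alpha_i^*\ \text{ for }\xi<x_i^*,\qquad g_i(\xi)\ge\alpha_i^*\ \text{ for }\xi>x_i^*. \tag{22}$$

For families given by lemma 4, one auxiliary problem provides a starting pair. Take

$$t_0=64pRM,\qquad w^0=-x^0-qt_0(1,\dots,1)^T\in F(x^0). \tag{23}$$

Parts (a) and (c) of the lemma give $\delta_{t_0}(x^0,w^0)\le4pRM/t_0=1/16$.

**THEOREM 3 :** *Let $F$ be $p$-accretive with modulus $\gamma\in(0,1]$, let the $\beta_i$ be monotone graphs, and let (20) hold. For $0<\varepsilon\le R$, a point $x$ with $\|x-x^*\|_p\le\varepsilon$ is obtained from at most*

$$2+100\,p\,m^{1/p}\ln\frac{192\,p\,R\,m^{2/p}}{\gamma^{1/p}\,\varepsilon}$$

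*auxiliary problems (4).*

*Proof :* Use $b_{i,t}=Q_tP_{2t}g_i$, the start (23) and $\theta=1/(100M)$. Lemma 3 applies. By (22) and lemma 4(b) the points $(x_i^*,\alpha_i^*)$ are compatible, so (15) and (14) hold. It suffices to reach $t_k\le\varepsilon\gamma^{1/p}/(3M)$, and $t_k\le t_0\exp(-k/(100pM))$. ■

*Remark :* For network functions $p$ is at our disposal. With $p=\max\{2,\ln m\}$ we have $m^{1/p}\le e$, and the bound becomes $O(p\ln(pR/\varepsilon)+\ln(1/\gamma))$.

## 5. PARAMETER SELECTION INDEPENDENT OF THE DIMENSION

An $\infty$-accretive operator need not be $p$-accretive for any finite $p$. In particular it need not be monotone. To treat this case we confine the slopes to a fixed range, and then take $p$ so large that all radii $\rho_{i,t}$ are nearly equal. Stability of second derivatives on balls of the maximum norm is used in a different way in [7].

**THEOREM 4 :** *Let $F$ be $\infty$-accretive with modulus $\gamma\in(0,1]$, let the $\beta_i$ be monotone graphs, and let (20) hold. Let $0<\varepsilon\le R$ and $L=\ln(2R/(\gamma\varepsilon))$. Then, for every $m$, a point $x$ with $\|x-x^*\|_\infty\le\varepsilon$ is obtained from at most*

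$$2+700L\,\big(L+\ln(1344L)\big)=O(L^2)$$

*auxiliary problems (4).*

*Proof :* Put $\sigma=\gamma\varepsilon/2$, $\lambda=\sigma/R=e^{-L}\le1/2$ and $p=7L$. Then $p\ge2$ and $\lambda^{-2/p}=e^{2/7}<4/3$. With $g_i$ from (21) define

$$\tilde g_i(\xi)=\lambda\xi+\frac{1-\lambda}{2\sigma}\int_{\xi-\sigma}^{\xi+\sigma}g_i(\tau)\,d\tau.$$

We have $|\tilde g_i(\xi)-\xi|\le R$. Since $0\le g_i(\xi+\sigma)-g_i(\xi-\sigma)\le2\sigma+2R$, the difference quotients of $\tilde g_i$ lie between $\lambda$ and $\lambda+(1-\lambda)(1+1/\lambda)=1/\lambda$. From (20) and (22) we get

$$\tilde g_i(x_i^*+\sigma)\ge\alpha_i^*-\sigma,\qquad\tilde g_i(x_i^*-\sigma)\le\alpha_i^*+\sigma. \tag{24}$$

By lemma 4 the families $b_{i,t}=Q_tP_{2t}\tilde g_i$ are admissible and satisfy (∞). Run the scheme from (23) with $M=1$ and $\theta=1/100$, and stop as soon as $t_k\le\gamma\varepsilon/6$. This takes at most $\lceil100p\ln(192p/\lambda)\rceil$ steps after the start, which gives the stated number.

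Let $(x,w)$ be the final pair and $t$ its parameter. Suppose that $E:=\|x-x^*\|_\infty>\varepsilon$, and let $i$ be the index given by (6). We treat $x_i-x_i^*=E$; the other sign is symmetric. Then $\gamma E\le w_i+\alpha_i^*$.

Put $a=x_i^*+\sigma$ and $\alpha=\tilde g_i(a)$. This point is compatible by lemma 4(b), and $x_i-a>\varepsilon/2$. Lemmata 3 and 2(d) give

$$w_i+\alpha\le(3t)^p(\varepsilon/2)^{1-p}\le\gamma^p\varepsilon/2\le\gamma\varepsilon/2.$$

With (24) we obtain $\gamma E\le w_i+\alpha+\sigma\le\gamma\varepsilon$, a contradiction. ■

For affine $F$ the bound (20) can be read off from the data.

**THEOREM 4a :** *Let $\|A\|_\infty\le1$, $\|c\|_\infty\le1$ and $a_{ii}-\sum_{l\ne i}|a_{il}|\ge\gamma>0$ for all $i$. Let the $\beta_i$ be maximal monotone with $0\in\beta_i(0)$. Then $c\in Ax+\beta(x)$ has a unique solution. It can be approximated within $\varepsilon\in(0,1]$ in the maximum norm by solving $O(\ln^2(2/(\gamma\varepsilon)))$ linear systems with matrices $A+Y$, where $Y$ is positive diagonal. The implied constant is absolute.*

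*Proof :* The solutions are the fixed points of $x\mapsto(\mathrm{id}+\beta)^{-1}(x-Ax+c)$. In the maximum norm this map has Lipschitz constant at most $1-\gamma$, and it sends $0$ into the unit ball. So $x^*$ exists, is unique, and satisfies $\|x^*\|_\infty\le1/\gamma$. Since $\alpha^*=c-Ax^*$, condition (20) holds with $R=3/\gamma$. Theorem 4 applies. ■

*Remarks :* Theorem 4a allows nonsymmetric matrices with off-diagonal entries of either sign. After a column scaling, which affects $\gamma$, it covers every nonsingular H-matrix with positive diagonal. The graphs may describe two-sided bounds, $\ell_1$ or hinge terms, or the enthalpy in a Stefan problem. Equations $x=\phi(Wx+c)$ are also included, if $\|W\|_\infty\le1-\gamma$ and $\phi$ acts componentwise by nondecreasing nonexpansive functions. For these the contraction principle gives only the bound $O(\gamma^{-1}\ln(2/(\gamma\varepsilon)))$ on the number of iterations.

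## 6. CONCLUDING REMARKS

The results carry over to general constraint functions through the comparison problems of [10]. For the objective $f_0(x)+\sum\varphi_i(f_i(x))$ on a set $X$, put $\chi(v)=\inf\{f_0(x)\mid x\in X,\ f_i(x)=v_i,\ i=1,\dots,m\}$. If $\chi$ is closed, proper and convex and the finite infima are attained, one may take $F=\partial\chi$. Then (4) amounts to minimizing a weighted augmented Lagrangian over $X$, and accretivity becomes a condition on the behaviour of the problem under perturbation of the right hand sides.

For nonlinear $F$ the auxiliary problems are themselves nonlinear, and we have only counted them. For diagonally dominant linear systems fast solvers exist (see [1]), but we have not analysed rounding errors or the cost of the scalar envelopes.

The lower bounds of theorem 2 concern methods that follow a given trajectory. We do not know whether another parameter selection improves on $m^{1/p}$ for operators that are accretive for just one $p\in(2,\infty)$. Nor do we know whether the square of the logarithm in theorem 4 is necessary.
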